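\documentclass{scrartcl}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\addtokomafont{disposition}{\rmfamily}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Strict Cone Separation and a Radon--Nikod\'ym Space without Equivalent Strictly Convex Norms}
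\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
We determine the closed convex cones in a real Banach space that can be strictly separated, by a convex cone, from every closed (respectively, weakly closed) cone meeting them only at the origin. Apart from the cones with a (weakly) compact base, they occur only in spaces with an equivalent (weakly) compactly locally uniformly rotund norm. For the norm topology, these are the spaces with an equivalent locally uniformly rotund norm. Our main result shows that the weak topology behaves differently. We construct, in ZFC, a Banach space with a weakly compactly locally uniformly rotund norm that has no equivalent strictly convex norm and no equivalent Kadec--Klee norm. The space has the Radon--Nikod\'ym property. It therefore also gives a negative answer to the old question of whether this property implies a locally uniformly rotund, or at least a strictly convex, renorming.
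\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 46B03; 46B22; 46B26; 46A22; 90C48

\section{Introduction}

Scalarization in nonconvex vector optimization rests on the separation of an ordering cone from a second cone that need not be convex (see Henig \cite{Henig}, Dauer and Gallagher \cite{DG}, Kasimbeyli \cite{Kas}). Let $K$ be a closed, pointed, convex cone and $A$ an arbitrary cone in a real Banach space $E$. Following G\"unther, Khazayel and Tammer \cite{GKT}, we say that a convex cone $C$ \emph{strictly separates} $K$ and $A$ if
\[
K\setminus\{0\}\subseteq\inte C\qquad\text{and}\qquad A\cap\cl C=\{0\}.
\]
Of particular interest are the Bishop--Phelps cones $C(x^*):=\{x\in E\mid x^*(x)\ge\|x\|\}$. For a fixed norm, separation by such cones is characterized through the convex hulls of the norm-bases in \cite{GKT} and by Garc\'ia-Casta\~no et al.\ \cite{GGMT}.

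The condition $A\cap K=\{0\}$ is always necessary, and \cite[Ex.~5.2, Th.~5.3]{GKT} discusses its sufficiency for Bishop--Phelps cones. If all convex cones $C$ are admitted, the condition is sufficient when $A$ is closed and $K$ has a compact base, and when $A$ is weakly closed and $K$ has a weakly compact base \cite{DG,Henig}. We ask for which other cones, and in which spaces, it is sufficient.

The answer involves rotundity. For closed cones $A$, further cones $K$ exist in an infinite-dimensional space exactly when the space has an equivalent locally uniformly rotund (LUR) norm. For weakly closed cones $A$ and nonreflexive spaces, the corresponding requirement is an equivalent norm such that
\begin{equation}\label{eq:w}
\|x\|=\|x_i\|=1,\quad\|x+x_i\|\to2\quad\Longrightarrow\quad(x_i)\text{ has a weakly convergent subsequence.}
\end{equation}
The basic examples of \eqref{eq:w} are the norms of reflexive spaces and the weakly LUR norms. In both cases the space has an equivalent LUR norm, by theorems of Troyanski \cite{Tro71} and of Molt\'o, Orihuela, Troyanski and Valdivia \cite{MOTV99}. One may therefore expect that \eqref{eq:w} always leads to an LUR norm. Our main result (Theorem \ref{th:main}) refutes this. There is a Banach space $X$ such that
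\begin{itemize}
\item the norm of $X$ satisfies \eqref{eq:w},
\item $X$ has the Radon--Nikod\'ym property (RNP),
\item no equivalent norm on $X$ is strictly convex, and none has the Kadec--Klee property.
\end{itemize}

Whether every space with the RNP has an equivalent LUR norm, or even an equivalent strictly convex norm, is a long-standing problem of renorming theory (see \cite{GMZ,MOTVbook}). To our knowledge both versions were open. An LUR norm is known to exist if the space with the RNP is a dual space \cite{FG}, is a Banach lattice \cite{DGL}, or has a Kadec norm \cite{MOTV00}. The space $X$ shows that both versions have a negative answer in general.

The space is spanned by vectors indexed by rooted trees. The children of a vertex converge weakly to it, and the descendants of a vertex form a weakly compact set. Weak compactness leads to \eqref{eq:w} and to the RNP. On the other hand, each vector is determined up to a small error by a bounded part of its tree. Hence an equivalent norm acts like a local rule on trees, and a game argument produces a tree on which the rule cannot distinguish a vertex from one of its children.

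Section \ref{sec:pre} collects the classical results that we use. Section \ref{sec:cones} characterizes the cones with the separation property (Theorem \ref{th:cones}) and relates them to renormings. Section \ref{sec:trees} is combinatorial, and its outcome is Proposition \ref{prop:game}. The space $X$ is constructed in Section \ref{sec:space}, where the main theorem is proved without using Section \ref{sec:cones}. We close with some questions in Section \ref{sec:concl}.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Cones and Rotundity Properties}

Throughout, $\N=\{1,2,\dots\}$, and $E$ is a real Banach space of dimension at least two, with closed unit ball $\B_E$. For a cone $K$, we write $B_K:=\{x\in K\mid\|x\|=1\}$ for its norm-base and $K^+$ for its dual cone. By a \emph{base} of $K$ we mean a set $\{x\in K\mid x^*(x)=1\}$, where $x^*\in E^*$ is positive on $K\setminus\{0\}$. The letter $\tau$ stands for either the norm topology or the weak topology.

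\begin{definition}
A norm is \emph{$\tau$-compactly LUR} if $\|x\|=\|x_i\|=1$ and $\|x+x_i\|\to2$ imply that $(x_i)$ has a $\tau$-convergent subsequence. It is \emph{LUR} if these conditions imply $\|x_i-x\|\to0$. It has the \emph{Kadec--Klee property} if $x_i\rightharpoonup x$ and $\|x_i\|\to\|x\|$ imply $\|x_i-x\|\to0$.
\end{definition}

An LUR norm is strictly convex. A norm-compactly LUR norm has the Kadec--Klee property, since $x_i\rightharpoonup x$ on the unit sphere implies $\|x+x_i\|\to2$. We use the following standard fact.

\begin{lemma}\label{lem:conv}
Let $\|\cdot\|^2=\sum_j\sigma_j^2$ with nonnegative sublinear functions $\sigma_j$. If $\|x\|=\|x_i\|=1$ and $\|x+x_i\|\to2$, then $\sigma_j(x_i)\to\sigma_j(x)$ and $\sigma_j(x+x_i)\to2\sigma_j(x)$ for every $j$.
\end{lemma}

\begin{proof}
We have $2\sigma_j(x)^2+2\sigma_j(x_i)^2-\sigma_j(x+x_i)^2\ge(\sigma_j(x)-\sigma_j(x_i))^2$, and the sum over $j$ of the left-hand sides tends to $0$.
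\end{proof}

\subsection{Classical Results on Weak Compactness}

Besides the theorems of Eberlein--\v Smulian, Krein, Milman and Bishop--Phelps, we need the following results.

\begin{proposition}\label{prop:facts}
In every Banach space $E$, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] (Grothendieck; see \cite[Ch.~XIII]{Diestel}) A set $\Omega$ is relatively weakly compact if, for every $\eps>0$, there is a weakly compact set $L$ with $\Omega\subseteq L+\eps\B_E$.
\item[$2^\circ$] (Kadec--Pe\l czy\'nski; see \cite[Th.~1.5.6]{AK}) If a bounded set $\Omega$ with $0\notin\cl\Omega$ contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.
\item[$3^\circ$] (see \cite[Ch.~III]{DU}) $E$ has the RNP if and only if, for every probability measure $\lambda$, every bounded operator $L_1(\lambda)\to E$ is representable, i.e., has a bounded Bochner density. Every weakly compact operator $L_1(\lambda)\to E$ is representable.
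\end{itemize}
\end{proposition}

\begin{proposition}[Davis, Figiel, Johnson and Pe\l czy\'nski {\cite[Lem.~1]{DFJP}}]\label{prop:dfjp}
Let $W$ be a bounded, convex, symmetric subset of a Banach space $Y$, and let $\|\cdot\|_{(j)}$ be the gauge of $2^jW+2^{-j}\B_Y$. Put
\[
\|y\|_0:=\Big(\sum_{j\in\N}\|y\|_{(j)}^2\Big)^{1/2},\qquad X:=\{y\in Y\mid\|y\|_0<\infty\}.
\]
Then $X$ is a Banach space, $W\subseteq\B_X$, the inclusion $I:X\to Y$ is continuous, $I^{**}$ is injective, and $(I^{**})^{-1}(Y)=X$.
\end{proposition}

\begin{remark}\label{rem:dfjp}
By definition, $\B_X\subseteq2^jW+2^{-j}\B_Y$ for all $j$. Moreover, $I^{**}$ is a weak$^*$ homeomorphism on bounded sets. Hence the weak topologies of $X$ and $Y$ agree on $\B_X$, and a subset of $\B_X$ that is relatively weakly compact in $Y$ is so in $X$.
\end{remark}

\section{Strict Cone Separation and Rotundity}\label{sec:cones}

In this section, $K\neq\{0\}$ is a closed, pointed, convex cone in $E$.

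\begin{definition}
$K$ has the \emph{$\tau$-separation property} if, for every $\tau$-closed cone $A$ with $A\cap K=\{0\}$, some convex cone strictly separates $K$ and $A$.
\end{definition}

For $z\in K$, put
\[
\Delta(z):=\dist(z,E\setminus K)=\inf\{x^*(z)\mid x^*\in K^+,\ \|x^*\|=1\}.
\]
The equality holds because $z+r\B_E\subseteq K$ if and only if $x^*(z)\ge r\|x^*\|$ for all $x^*\in K^+$. In particular, $\Delta(z)\le\Delta(z+k)$ for $k\in K$.

\begin{theorem}\label{th:cones}
The following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $K$ has the $\tau$-separation property.
\item[$2^\circ$] If $x,y_i\in B_K$ and $\Delta(x+y_i)\to0$, then a subsequence of $(y_i)$ $\tau$-converges to a nonzero point.
\item[$3^\circ$] For every $\tau$-closed cone $A$ with $A\cap K=\{0\}$, there are $x^*\in E^*$ and an equivalent norm $|\cdot|$ with
\[
x^*(k)-|k|>0>x^*(a)-|a|\qquad\text{for all }k\in K\setminus\{0\},\ a\in A\setminus\{0\}.
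\]
\end{itemize}
Each of them implies that $K$ has a bounded base.
\end{theorem}

\begin{proof}
The implication $3^\circ\Rightarrow1^\circ$ is clear.

$1^\circ\Rightarrow2^\circ$. Suppose that $x$ and $(y_i)$ violate $2^\circ$. Put $\eta_i:=\Delta(x+y_i)^{1/2}+1/i$. We may assume $\eta_i\le1$, so that $\Delta(y_i+\eta_ix)<\eta_i^2$. Hence there are points
\[
z_i=y_i+\eta_i(x+v_i)\notin K\qquad\text{with }\|v_i\|<\eta_i.
\]
We have $\|z_i\|\to1$, and no subsequence of $(z_i)$ has a nonzero $\tau$-limit. If $\tau$ is the norm topology, it follows that $A:=\bigcup_i\R_+z_i$ is closed. If $\tau$ is the weak topology, we first pass to a basic subsequence by Proposition \ref{prop:facts} ($2^\circ$). Then $A$ is weakly closed, because within the closed span of $(z_i)$ it is described by the conditions $z_i^*(z)\ge0$ and $z_i^*(z)z_j^*(z)=0$ ($i\ne j$) on the coefficient functionals. In both cases $A\cap K=\{0\}$. But a convex cone $C$ with $K\setminus\{0\}\subseteq\inte C$ contains $x+v_i$, and hence $z_i$, for large $i$. This contradicts $1^\circ$.

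$2^\circ\Rightarrow3^\circ$. We first find a bounded base. Since $K$ has a nonzero boundary point, the Bishop--Phelps theorem gives $x\in B_K$ and $g^*\in K^+$ with $\|g^*\|=1$ and $g^*(x)=0$. Then $2^\circ$ applies to every sequence in $B_K$ with $g^*(y_i)\to0$. Thus the weak closure of $\Omega:=B_K\cap\ker g^*$ is weakly compact and does not contain $0$. As $0$ is an extreme point of $K$, the theorems of Krein and Milman give $0\notin\cl\conv\Omega$. Choose $h^*\in E^*$ with $h^*\ge1$ on $\Omega$.

Suppose that for every $i$ there is $y_i\in B_K$ with $(h^*+ig^*)(y_i)<1/i$. Then $g^*(y_i)\to0$, and $2^\circ$ yields $y\in K\setminus\{0\}$ with $g^*(y)=0$ and $h^*(y)\le0$, which is impossible. Hence there is $f^*\in E^*$ with $\|f^*\|=1$ and $\inf_{B_K}f^*>0$. It defines a bounded base.

Now let $A$ be given. For $a\in B_A$, choose $g_a^*\in K^+$ with $\|g_a^*\|=1$ and $g_a^*(a)=-\dist(a,K)$. Let $\rho$ be the pointwise infimum of $f^*$ and of the functionals
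\[
g_a^*+\tfrac12\dist(a,K)\,f^*\qquad(a\in B_A).
\]
Then $\rho$ is superlinear, $|\rho|\le2\|\cdot\|$, $\rho\ge0$ on $K$, and $\rho<0$ on $A\setminus\{0\}$. Suppose that $\rho(k)=0$ for some $k\in B_K$. Then there are $a_i\in B_A$ with $\dist(a_i,K)\to0$ and $g_{a_i}^*(k)\to0$. Choose $y_i\in B_K$ with $\|y_i-a_i\|\to0$. Since $\Delta(k+y_i)\le g_{a_i}^*(k+y_i)\to0$, assertion $2^\circ$ produces a nonzero point of $A\cap K$, a contradiction. So $\rho>0$ on $K\setminus\{0\}$.

Take a multiple $x^*$ of $f^*$ with $x^*>2$ on $B_K$, and put
\[
\psi:=x^*-\rho,\qquad|z|:=\max\{\psi(z),\psi(-z),\|z\|\}.
\]
This is an equivalent norm. For $k\in K\setminus\{0\}$, each of $\psi(k)$, $\psi(-k)$ and $\|k\|$ is smaller than $x^*(k)$. For $a\in A\setminus\{0\}$, we have $|a|\ge\psi(a)>x^*(a)$.
\end{proof}

Every cone with a $\tau$-compact base satisfies $2^\circ$. The remaining cones with the separation property are tied to the geometry of the space.

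\begin{corollary}\label{cor:renorm}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] If the norm of $E$ is $\tau$-compactly LUR, then every Bishop--Phelps cone $C(x^*)$ with $\|x^*\|>1$ has the $\tau$-separation property.
\item[$2^\circ$] If $K$ has the $\tau$-separation property but no $\tau$-compact base, then $\inte K\ne\emptyset$, and $E$ has an equivalent $\tau$-compactly LUR norm.
\end{itemize}
\end{corollary}

\begin{proof}
$1^\circ$ Let $K=C(x^*)$. The Lipschitz function $x^*-\|\cdot\|$ is negative outside $K$. For $x,y_i\in B_K$, this gives
\[
2-\|x+y_i\|\le x^*(x+y_i)-\|x+y_i\|\le(\|x^*\|+1)\Delta(x+y_i).
\]
Every $\tau$-limit $y$ of points of $B_K$ satisfies $x^*(y)\ge1$. So Theorem \ref{th:cones} ($2^\circ$) holds.

$2^\circ$ Let $D=\{x\in K\mid f^*(x)=1\}$ be a bounded base, with $\|f^*\|=1$. If $\inte K=\emptyset$, then $\Delta=0$, and $D$ is $\tau$-compact by Theorem \ref{th:cones}. Hence there is $u\in D\cap\inte K$. Let $\mu$ be the gauge of $D-u$ in $\ker f^*$, and define an equivalent norm by
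\[
|su+h|^2:=s^2+\mu(h)^2+\mu(-h)^2\qquad(s\in\R,\ h\in\ker f^*).
\]
Let $su+h$ and $s_iu+h_i$ be unit vectors whose sums have norms tending to $2$. By Lemma \ref{lem:conv}, $\mu(h_i)\to\mu(h)$ and $\mu(h+h_i)\to2\mu(h)$. If $h=0$, then $h_i\to0$. Otherwise, the points $x:=u+h/\mu(h)$ and $y_i:=u+h_i/\mu(h_i)$ of $D$ satisfy $\mu(\frac12(x+y_i)-u)\to1$. Therefore
\[
\Delta\big(x/\|x\|+y_i/\|y_i\|\big)\le\Delta(x+y_i)\to0.
\]
By Theorem \ref{th:cones}, $(y_i)$ has a $\tau$-convergent subsequence. In both cases, so does $(s_iu+h_i)$.
\end{proof}

\begin{remark}[related to the works \cite{GOOT,Tro94}]\label{rem:lur}
If a norm is norm-compactly LUR, then every unit vector lies in open slices of the unit ball with arbitrarily small Kuratowski index of noncompactness. By Troyanski \cite{Tro94} (see also \cite{GOOT}), such a space has an equivalent LUR norm. Thus an infinite-dimensional Banach space contains a cone with the norm-separation property and without a compact base if and only if it has an equivalent LUR norm.
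\end{remark}

\section{Labelled Trees}\label{sec:trees}

By the Erd\H os--Rado theorem \cite{ER}, there is a cardinal $\kappa$ with the following property: every map from $[\kappa]^6$ to a set of cardinality $2^{\aleph_0}$ is constant on $[H]^6$ for some uncountable $H\subseteq\kappa$. One can take $\kappa=\beth_6^+$.

A \emph{label} is an increasing tuple $a=(a_1,\dots,a_6)\in[\kappa]^6$. It determines three nonempty sets of ordinals,
\[
P(a):=[a_3,a_4),\qquad Q(a):=[a_2,a_3)\cup[a_4,a_5),\qquad R(a):=[a_1,a_6)\setminus Q(a).
\]
Note that $P(a)\subseteq R(a)$ and $Q(a)\cap R(a)=\emptyset$.

\subsection{Admissible Trees}

A \emph{tree} is a countable, connected graph without cycles in which every edge $g$ has an upper end $g^+$ and a lower end $g^-$. We call $g^-$ a \emph{child} of $g^+$. We call $g$ an \emph{upper edge} of $g^-$ and a \emph{lower edge} of $g^+$. A vertex may have infinitely many edges of both kinds. Every vertex $v$ carries a \emph{name} $\iota(v)<\kappa$, and every edge $g$ carries a label $a^g$. We write $P_g,Q_g,R_g$ for $P(a^g),Q(a^g),R(a^g)$.

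\begin{definition}
A tree is \emph{admissible} if the following relations hold at every vertex $v$, for upper edges $e\ne e'$ and lower edges $f\ne f'$ of $v$:
\begin{itemize}
\item[(T1)] $\iota(v)\in Q_e$, \quad $\iota(v)\in P_f$;
\item[(T2)] $P_e\subseteq P_f$, \quad $Q_f\subseteq Q_e$, \quad $R_e\subseteq R_f$;
\item[(T3)] $P_{e'}\subseteq Q_e$, \quad $Q_{f'}\subseteq R_f$, \quad $R_e\cap R_{e'}=\emptyset$;
\item[(T4)] $a^f_3<a^e_3$, \quad $a^e_4<a^f_4$.
\end{itemize}
Each relation is imposed whenever the edges occurring in it exist.
\end{definition}

Subtrees and countable increasing unions of admissible trees are admissible.

Paths have no repeated vertices. A \emph{run} of a path is a maximal block of consecutive steps in the same direction (up or down). Let $d(v,x)$ be the number of runs of the path from $v$ to $x$. This is a metric, because that path consists of an initial part of the path from $v$ to $y$ and a final part of the path from $y$ to $x$, for any vertex $y$. The \emph{$k$-ball} about $v$ is the subtree $\{x\mid d(v,x)\le k\}$, rooted at $v$. Isomorphisms preserve roots, directions, names and labels.

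The \emph{ancestors} and \emph{descendants} of $v$ are the vertices reached from $v$ by going only up and only down, respectively. Both include $v$. For a vertex $o$, let
\begin{itemize}
\item $\St(o)$ be the set of vertices reached from $o$ by a path going up and then down,
\item $Z(o)$ be the set of vertices reached from $o$ by a path going up, then down, then up.
\end{itemize}
Any of these parts may be empty. All ancestors of vertices of $\St(o)$ belong to $Z(o)$.

\begin{lemma}\label{lem:names}
In an admissible tree, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] There is no infinite path going only up or only down.
\item[$2^\circ$] For every vertex $o$, the map $\iota$ is injective on $Z(o)$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ By (T4), such a path would give an infinite decreasing sequence of ordinals.

$2^\circ$ Consider a path with first edge $g$ and last vertex $x$. We claim:
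\begin{itemize}
\item[(a)] if it goes only up, then $\iota(x)\in P_g$;
\item[(b)] if it goes down and then possibly up, then $\iota(x)\in Q_g$;
\item[(c)] if it goes up, then possibly down, then possibly up, then $\iota(x)\in R_g$.
\end{itemize}
For one step this is (T1). For longer paths we use induction on the length and remove the first edge. If the first two steps have the same direction, the claim follows from (T2). Otherwise, (b) follows from (a) and $P_{e'}\subseteq Q_e$, while (c) follows from (b) and $Q_{f'}\subseteq R_f$.

Let $x\ne x'$ belong to $Z(o)$, and let $v$ be the last common vertex of the paths from $o$ to $x$ and to $x'$. By (T1)--(T3), the sets
\[
\{\iota(v)\},\qquad R_e\ \ (e\text{ an upper edge of }v),\qquad Q_f\ \ (f\text{ a lower edge of }v)
\]
are pairwise disjoint. By (b) and (c), applied to the paths from $v$, the names $\iota(x)$ and $\iota(x')$ lie in two different ones.
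\end{proof}

Let $T$ be the set of isomorphism classes of rooted admissible trees. We regard a vertex $v$ of an admissible tree as an element of $T$ by taking $v$ as the root. For $t\in T$, $\gamma<\kappa$ and $k\in\N$, define
\[
q^k_\gamma(t):=\text{the isomorphism class of the $k$-ball about the ancestor of $t$ named }\gamma.
\]
There is at most one such ancestor, by Lemma \ref{lem:names}. If there is none, put $q^k_\gamma(t):=*$. Clearly $q^{k+1}_\gamma(t)$ determines $q^k_\gamma(t)$.

\begin{lemma}\label{lem:transfer}
Let $\theta$ be an isomorphism between the $(k+2)$-balls about vertices $v$ and $v'$ of two admissible trees. If $s$ is a descendant of $v$, then $\theta(s)$ is a descendant of $v'$, and $q^k_\gamma(s)=q^k_\gamma(\theta(s))$ for all $\gamma<\kappa$.
\end{lemma}

\begin{proof}
The downward path from $v$ to $s$ lies in the $1$-ball about $v$. The ancestors of $s$ lie in the $2$-ball, so their $k$-balls lie in the $(k+2)$-ball. The same holds for $\theta(s)$ and $v'$. Hence $\theta$ matches these ancestors and their $k$-balls.
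\end{proof}

\subsection{A Game on Trees}

\begin{lemma}\label{lem:core}
Consider an edge $g$ with upper end $w$ and lower end $w'$. Attach upper edges $e_j$ and lower edges $f_j$ to $w$, and lower edges $f'_j$ to $w'$ ($j\in\N$). For every colouring of the labels with $2^{\aleph_0}$ colours, one can label these edges and name $w,w'$ so that (T1)--(T4) hold at $w$ and $w'$, and the labels of all $e_j,f_j,f'_j$ have the same colour.
\end{lemma}

\begin{proof}
Let the colouring be constant on $[H]^6$, with $H$ uncountable. In $H$, choose subsets $H_1,\dots,H_5$, $H_2'$, $H_4'$ of order type $\omega$ and single ordinals $b_0,\dots,b_5,\iota(w),\iota(w')$ in the order
\[
b_0<H_1<H_2<b_1<H_2'<\iota(w')<b_2<\iota(w)<H_3<H_4<b_3<H_4'<b_4<H_5<b_5.
\]
Split each of the seven subsets into consecutive pairs, and write $H_i(j)$, $H'_i(j)$ for the $j$th pairs. Put
\begin{align*}
a^{e_j}&:=(H_1(j),H_3(j),H_5(j)),& a^{f_j}&:=(b_0,H_2(j),H_4(j),b_5),\\
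a^{g}&:=(b_0,b_1,b_2,b_3,b_4,b_5),& a^{f'_j}&:=(b_0,H'_2(j),H'_4(j),b_5).
\end{align*}
Each of $R_{e_j}$, $Q_{f_j}$, $Q_{f'_j}$ is the union of the half-open intervals spanned by the pairs in the label. Also, $R_f=[b_0,b_5)\setminus Q_f$ for $f\in\{g,f_j,f'_j\}$.

At $w$, the sets $R_{e_j}$, $Q_{f_j}$ ($j\in\N$) and $Q_g$ are pairwise disjoint subsets of $[b_0,b_5)$. This gives all relations involving $R$. The set $Q_{e_j}$ is an interval from a point of $H_1$ to a point of $H_5$, with the interval $P_{e_j}$ spanned by $H_3(j)$ removed. So it contains $\iota(w)$, $Q_g$, all $Q_{f_i}$, and all $P_{e_i}$ with $i\ne j$. The remaining relations follow from $a^f_3<\iota(w)<H_3<a^f_4$ for $f\in\{g,f_j\}$.

At $w'$, the only upper edge is $g$. The sets $Q_{f'_j}$ are pairwise disjoint subsets of $Q_g$, and $\iota(w')\in Q_g$. Together with $a_3^{f'_j}<\iota(w')<a^g_3<a^g_4<a_4^{f'_j}$, this gives (T1)--(T4).
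\end{proof}

A set $\mathcal C\subseteq T$ is \emph{local} if, for some $n\in\N$, membership in $\mathcal C$ depends only on the $n$-ball about the root.

\begin{proposition}\label{prop:game}
Let $\mathcal C_m\subseteq T$ ($m\in\N$) be local sets. Then there is an admissible tree with a vertex $w$ and a child $w'$ of $w$ such that, whenever $w\in\mathcal C_m$, both $w$ and $w'$ have infinitely many children in $\mathcal C_m$.
\end{proposition}

\begin{proof}
\emph{Step 1: The games.} Let $\mathcal C_m$ depend on the $n_m$-ball. For a label $a$, the game $G(a,m)$ starts from a single edge $h$ with label $a$ and unnamed ends. Two players, Upper and Lower, make the moves $r=1,\dots,2n_m+2$:
\begin{itemize}
\item For odd $r$, Upper specifies the part of the tree that lies on the side of $h^+$ and within distance $r$ of $h^-$.
\item For even $r$, Lower specifies the part that lies on the side of $h^-$ and within distance $r$ of $h^+$.
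\end{itemize}
A move includes all names and labels and must respect (T1)--(T4). It extends the player's previous move, adding only vertices at distance $r-1$ or $r$, at most countably many. Positions are taken up to isomorphism. A legal move always exists: a player can name his end of $h$ according to (T1) and never add anything else.

Lower wins if the resulting tree, rooted at $h^-$, belongs to $\mathcal C_m$. Otherwise Upper wins. Further moves would not change the $n_m$-ball about $h^-$. The game has finite length, so one of the players has a winning strategy.

Colour each label $a$ by the set of those $m$ for which Lower has a winning strategy in $G(a,m)$. Take the configuration of Lemma \ref{lem:core}, and let $M\subseteq\N$ be the common colour of the edges $e_j,f_j,f'_j$. We call them \emph{boundary edges}. Each has an inner end ($w$ or $w'$) and an outer end. Partition $\N$ into infinite sets $I_m$ ($m\in\N$).
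\begin{itemize}
\item If $m\notin M$, assign to $e_m$ a winning strategy of Upper in $G(a^{e_m},m)$.
\item If $m\in M$, assign to each $h\in\{f_j,f'_j\mid j\in I_m\}$ a winning strategy of Lower in $G(a^h,m)$.
\end{itemize}
The outer ends of the other boundary edges are leaves, named according to (T1).

\emph{Step 2: Playing all games at once.} Each strategy builds the branch beyond its edge, and the rest of the tree supplies the opponent's moves. The \emph{depth} of a vertex beyond a boundary edge is its distance from the inner end of that edge. At an odd stage $r$, the strategies of Upper build their branches up to depth $r$. At an even stage $r$, the strategies of Lower do so. A branch receives no further vertices once its game has ended.

We check that the opponent's move $r-1$ in the game at a boundary edge $h$ is available at stage $r$. This move consists of the vertices on the inner side of $h$ within distance $r-1$ of the outer end of $h$. Let $x$ lie beyond another boundary edge $h'$.
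\begin{itemize}
\item If exactly one of $h,h'$ is among the $e_j$, then the distance from the outer end of $h$ to $x$ equals the depth of $x$. The branch beyond $h'$ was completed up to depth $r-1$ at stage $r-1$.
\item Otherwise, this distance is the depth of $x$ plus one. The branch beyond $h'$ was completed up to depth $r-2$ at stage $r-2$. (For $r=2$, none of its vertices is needed.)
\end{itemize}
Thus the move is determined before stage $r$ and is not altered later. It is legal, since (T1)--(T4) hold at $w,w'$ by Lemma \ref{lem:core} and at all other vertices by the rules of the games.

\emph{Step 3: The outcome.} The union of all stages is an admissible tree, and every assigned strategy has won its game. If $m\notin M$, then the lower end $w$ of $e_m$ is not in $\mathcal C_m$. Hence $w\in\mathcal C_m$ implies $m\in M$. In that case, the lower ends of $f_j$ and $f'_j$ belong to $\mathcal C_m$ for all $j\in I_m$.
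\end{proof}

\begin{remark}[related to the works \cite{BCG,Marks}]
The idea of letting two players build the two sides of an edge, and of combining their winning strategies at a vertex, is due to Marks \cite{Marks}, who used it in Borel combinatorics. Brandt et al.\ \cite{BCG} developed a version with finite games and locally distinct identifiers for distributed algorithms. Here the degrees are infinite, distances are counted in runs, and the Erd\H os--Rado theorem supplies the starting configuration.
\end{remark}

\section{A Radon--Nikod\'ym Space without Equivalent Strictly Convex Norms}\label{sec:space}

\subsection{Construction of the Space}

Let $c_{00}(T)$ be the space of finitely supported real functions on $T$, with unit vectors $\delta_t$ and $\ell_1$-norm $\|\cdot\|_1$. For $V\subseteq T$, put $z(V):=\sum_{t\in V}z(t)$.

Let $k\in\N$, and let $F\subseteq\kappa$ be finite. The \emph{$(k,F)$-cells} are the nonempty level sets of the map
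\[
T\ni t\longmapsto(q^k_\gamma(t))_{\gamma\in F},
\]
except for the level set on which all entries equal $*$. A \emph{$(k,m)$-family} is a finite, possibly empty, set $\mathcal A$ of $(k,F)$-cells for a single $F$ with at most $m$ elements. For $k,m\in\N$, define the seminorms
\[
|z|_{\mathcal A}:=\sum_{V\in\mathcal A}|z(V)|,\qquad p_{k,m}(z):=\sup\{|z|_{\mathcal A}\mid\mathcal A\text{ is a $(k,m)$-family}\}.
\]
For integers $N\ge0$, let $p_{k,m,N}$ be the same supremum over families with at most $N$ cells. We have $p_{k,m}\le\|\cdot\|_1$, and $p_{k,m}$ is nondecreasing in $k$ and in $m$. Put
\[
\|z\|_Y:=\sup_{k,m\in\N}\frac{p_{k,m}(z)}{km}.
\]

Let $Y$ and $Y_{k,m}$ be the Banach spaces obtained from $\|\cdot\|_Y$ and $p_{k,m}$ by factoring out the kernel and completing. Let $J_{k,m}:Y\to Y_{k,m}$ be the canonical operator. The functionals $z\mapsto z(V)$ for cells $V$ and the seminorms above extend continuously to $Y$,and the defining formulas remain valid there. The map $y\mapsto(J_{k,m}y/(km))_{k,m}$ embeds $Y$ isometrically into the $c_0$-sum of the spaces $Y_{k,m}$.

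\begin{definition}
$X$ is the space of Proposition \ref{prop:dfjp} for this $Y$, where $W$ is the image of $\{z\in c_{00}(T)\mid\|z\|_1\le1\}$. The symbol $\B_X$ always refers to the norm $\|\cdot\|_0$.
\end{definition}

By Remark \ref{rem:dfjp},
\begin{equation}\label{eq:growth}
p_{k,m}(x)\le2^j+2^{-j}km\qquad\text{for all }x\in\B_X\text{ and }j,k,m\in\N.
\end{equation}

\begin{lemma}\label{lem:basic}
For a nonempty set $\Omega\subseteq\B_X$, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] For $l,m\in\N$ and $\eps>0$, there is $n\in\N$ with $\sup_\Omega p_{l,n+m}<\sup_\Omega p_{l,n}+\eps$.
\item[$2^\circ$] If all sets $J_{k,m}\Omega$ are relatively weakly compact, then $\Omega$ is relatively weakly compact in $X$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, $\sup_\Omega p_{k,m}/(km)\to0$ as $km\to\infty$. If $1^\circ$ failed, then $\sup_\Omega p_{l,n}$ would grow at least linearly in $n$, which is impossible. For $2^\circ$, the image of $\Omega$ in the $c_0$-sum has uniformly small tails. So $\Omega$ is relatively weakly compact in $Y$ by Proposition \ref{prop:facts} ($1^\circ$), and in $X$ by Remark \ref{rem:dfjp}.
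\end{proof}

\subsection{Weakly Compact Sets}

\begin{lemma}\label{lem:star}
In an admissible tree, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] Let $c_i$ ($i\in\N$) be distinct children of $v$, and let $z_i\in\conv\{\delta_s\mid s\text{ is a descendant of }c_i\}$. Then $z_i\rightharpoonup\delta_v$ in $Y$.
\item[$2^\circ$] If $c$ is a child of $v$ and $z\in\conv\{\delta_s\mid s\text{ is a descendant of }c\}$, then $\|z-\delta_v\|_Y\ge1$.
\item[$3^\circ$] For every vertex $o$, the set $\{\delta_s\mid s\in\St(o)\}$ is relatively weakly compact in $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ Let $\Gamma_i$ be the set of names of those vertices of $Z(v)$ that lie beyond the edge from $v$ to $c_i$. These sets are pairwise disjoint by Lemma \ref{lem:names}. The ancestors of a descendant $s$ of $c_i$ are the ancestors of $v$, together with some vertices whose names lie in $\Gamma_i$. Hence $q^k_\gamma(s)=q^k_\gamma(v)$ for $\gamma\notin\Gamma_i$. So $z_i-\delta_v$ vanishes on all $(k,F)$-cells unless $F$ meets $\Gamma_i$.

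A set with $m$ elements meets at most $m$ of the $\Gamma_i$. For every finite $I\subseteq\N$, it follows that
\[
p_{k,m}\Big(\sum_{i\in I}(z_i-\delta_v)\Big)\le2m,\qquad\text{hence}\qquad\Big\|\sum_{i\in I}(z_i-\delta_v)\Big\|_Y\le2.
\]
A sequence whose finite subsums are bounded is weakly null.

$2^\circ$ All descendants of $c$ lie in one $(1,\{\iota(c)\})$-cell. By Lemma \ref{lem:names}, $v$ does not lie in it.

$3^\circ$ Let $s_i\in\St(o)$ be distinct. Start at $o$. As long as infinitely many of the paths from $o$ to the $s_i$ continue along the same edge, follow that edge and pass to the corresponding subsequence. These paths have at most two runs, so the process stops at some vertex $v$ by Lemma \ref{lem:names} ($1^\circ$). For a further subsequence, the paths leave $v$ through distinct edges, which are all lower edges or all upper edges of $v$.

In the first case, the $s_i$ are descendants of distinct children of $v$, and $\delta_{s_i}\rightharpoonup\delta_v$ by $1^\circ$. In the second case, all ancestors of $s_i$ lie beyond the corresponding upper edge, since leaving that branch requires a downward step. They also belong to $Z(o)$. So their sets of names are disjoint for different $i$. As in $1^\circ$, we get $\|\sum_{i\in I}\delta_{s_i}\|_Y\le1$ for finite $I$, and $\delta_{s_i}\rightharpoonup0$.
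\end{proof}

The next lemma yields both \eqref{eq:w} and the RNP.

\begin{lemma}\label{lem:local}
Let $k,m,n\in\N$, $l:=k+2$ and $\eps>0$, and let $\Sigma\subseteq T$ be finite. Then there is a weakly compact, convex set $L\subseteq Y_{k,m}$ with the following property. If $x\in\B_X$, if $\mathcal A$ is an $(l,n)$-family all of whose cells meet $\Sigma$, and if
\begin{equation}\label{eq:sat}
p_{l,n+m}(x)\le|x|_{\mathcal A}+\eps,
\end{equation}
then $J_{k,m}x\in L+4\eps\B_{Y_{k,m}}$.
\end{lemma}

\begin{proof}
Choose $j$ with $2^{-j}l(n+m)\le\eps$. Let $L$ be the closed absolutely convex hull of
\[
\{0\}\cup\{2^jJ_{k,m}\delta_s\mid t\in\Sigma,\ s\in\St(t)\}.
\]
It is weakly compact by Lemma \ref{lem:star} ($3^\circ$) and Krein's theorem.

Given $x$ and $\mathcal A$, Remark \ref{rem:dfjp} provides $z\in c_{00}(T)$ with $\|z\|_1\le2^j$ and $p_{l,n+m}(x-z)\le\eps$. Write $z=z'+z''$, where $z'$ is the restriction of $z$ to $U:=\bigcup\mathcal A$.

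We first estimate $z''$. Let $\mathcal A$ consist of $(l,F)$-cells, and let $\mathcal A'$ be an $(l,m)$-family consisting of $(l,F')$-cells, where $|F|\le n$ and $|F'|\le m$. The sets $V$ ($V\in\mathcal A$) and $V'\setminus U$ ($V'\in\mathcal A'$) are pairwise disjoint, and each is a union of $(l,F\cup F')$-cells. Therefore
\[
|z|_{\mathcal A}+|z''|_{\mathcal A'}\le p_{l,n+m}(z).
\]
Taking the supremum over $\mathcal A'$ and using \eqref{eq:sat}, we obtain
\[
p_{k,m}(z'')\le p_{l,m}(z'')\le p_{l,n+m}(z)-|z|_{\mathcal A}\le3\eps.
\]
Hence $p_{k,m}(x-z')\le4\eps$.

It remains to show that $J_{k,m}z'\in L$. Every $s\in U$ shares a cell of $\mathcal A$ with some $t\in\Sigma$. So $q^{k+2}_\gamma(s)=q^{k+2}_\gamma(t)\ne*$ for some $\gamma$. Apply Lemma \ref{lem:transfer} to the two ancestors named $\gamma$. It gives $s'\in\St(t)$ with $q^k_\beta(s)=q^k_\beta(s')$ for all $\beta<\kappa$. Thus $J_{k,m}\delta_s=J_{k,m}\delta_{s'}$. Since $\|z'\|_1\le2^j$, the assertion follows.
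\end{proof}

\subsection{The Main Theorem}

Enumerate the seminorms $p_{k,m}/(km)$ and $p_{k,m,N}/(km)$ as $(\sigma_j)_{j\in\N}$. Each is at most $\|\cdot\|_Y$. Hence
\begin{equation}\label{eq:norm}
\|x\|^2:=\|x\|_0^2+\sum_{j\in\N}2^{-j}\sigma_j(x)^2
\end{equation}
defines an equivalent norm on $X$, whose unit ball is contained in $\B_X$.

\begin{theorem}\label{th:main}
The Banach space $X$ has the following properties:
\begin{itemize}
\item[$1^\circ$] The norm \eqref{eq:norm} is weakly compactly LUR, i.e., it satisfies \eqref{eq:w}.
\item[$2^\circ$] $X$ has the Radon--Nikod\'ym property.
\item[$3^\circ$] No equivalent norm on $X$ is strictly convex, and none has the Kadec--Klee property.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ$ Let $\|x\|=\|x_i\|=1$ and $\|x+x_i\|\to2$. Fix $k,m\in\N$ and $\eps>0$, and put $l:=k+2$. We show that Lemma \ref{lem:local} applies, with fixed $n$ and $\Sigma$, to all but finitely many $x_i$. Then $(J_{k,m}x_i)_i$ is relatively weakly compact by Proposition \ref{prop:facts} ($1^\circ$), and Lemma \ref{lem:basic} ($2^\circ$) gives the assertion.

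By Lemma \ref{lem:basic} ($1^\circ$), there is $n$ with $p_{l,n+m}(x)<p_{l,n}(x)+\eps$. Let $N\ge0$ be the least integer such that
\begin{equation}\label{eq:N}
p_{l,n+m}(x)<p_{l,n,N}(x)+\eps.
\end{equation}
By Lemma \ref{lem:conv},
\[
p_{l,n+m}(x_i)\to p_{l,n+m}(x),\qquad p_{l,n,N}(x_i)\to p_{l,n,N}(x),\qquad p_{l,n,N}(x+x_i)\to2p_{l,n,N}(x).
\]
Choose $(l,n)$-families $\mathcal A_i$ with at most $N$ cells and $|x+x_i|_{\mathcal A_i}\to2p_{l,n,N}(x)$. By the triangle inequality, both $|x|_{\mathcal A_i}$ and $|x_i|_{\mathcal A_i}$ tend to $p_{l,n,N}(x)$. In view of \eqref{eq:N}, $x_i$ and $\mathcal A_i$ satisfy \eqref{eq:sat} for large $i$.

If $N=0$, the families are empty and any $\Sigma$ will do. If $N\ge1$, then
\[
2\eta:=p_{l,n,N}(x)-p_{l,n,N-1}(x)>0
\]
by the minimality of $N$. For large $i$ and all $V\in\mathcal A_i$, we get
\[
|x(V)|\ge|x|_{\mathcal A_i}-p_{l,n,N-1}(x)>\eta.
\]
Choose $z\in c_{00}(T)$ with $p_{l,n}(x-z)<\eta$, and let $\Sigma$ be its support. Then $z(V)\ne0$ for all these cells, so they meet $\Sigma$, as required.

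\medskip
$2^\circ$ Let $\lambda$ be a probability measure, and let $S:L_1(\lambda)\to(X,\|\cdot\|_0)$ have norm at most one. For a measurable set $G$ of positive measure, put
\[
\Omega(G):=\{S1_{G'}/\lambda(G')\mid G'\subseteq G,\ \lambda(G')>0\}\subseteq\B_X.
\]
Fix $k,m,\eps$ and $l:=k+2$. Call $G$ \emph{good} if $J_{k,m}\Omega(G)\subseteq L+4\eps\B_{Y_{k,m}}$ for some weakly compact, convex set $L$.

We claim that every $G$ of positive measure contains a good set. Choose $n$ by Lemma \ref{lem:basic} ($1^\circ$) for $\Omega(G)$, and put $\alpha:=\sup_{\Omega(G)}p_{l,n+m}$. There are $x_0\in\Omega(G)$ and an $(l,n)$-family $\mathcal A$ with $|x_0|_{\mathcal A}>\alpha-\eps$. Choose signs so that the functional
\[
x^*(x):=\sum_{V\in\mathcal A}\pm x(V)
\]
satisfies $x^*(x_0)=|x_0|_{\mathcal A}$. Then $S^*x^*\in L_\infty(\lambda)$ exceeds $\alpha-\eps$ on a set $G'\subseteq G$ of positive measure. Every $x\in\Omega(G')$ satisfies
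\[
|x|_{\mathcal A}\ge x^*(x)>\alpha-\eps\ge p_{l,n+m}(x)-\eps.
\]
Let $\Sigma$ contain one point of each cell of $\mathcal A$. Lemma \ref{lem:local} shows that $G'$ is good.

A finite disjoint union of good sets is good: take the convex hull of the corresponding sets $L$. By exhaustion, there are good sets of measure arbitrarily close to $1$. Now let $\eta>0$. For each of the countably many triples $(k,m,\eps)$ with rational $\eps>0$, choose a good set, in such a way that the measures of the complements sum to less than $\min\{\eta,1\}$. Their intersection $G$ has measure greater than $1-\eta$ and is good for all these triples.

By Proposition \ref{prop:facts} ($1^\circ$) and Lemma \ref{lem:basic} ($2^\circ$), $\Omega(G)$ is relatively weakly compact in $X$. Its closed absolutely convex hull contains the image of the unit ball of $L_1(G)$. So the restriction of $S$ to $L_1(G)$ is weakly compact, hence representable, with a density bounded by $1$. Letting $\eta\to0$ and joining these densities shows that $S$ is representable. Thus $X$ has the RNP.

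\medskip
$3^\circ$ Let $|\cdot|$ be an equivalent norm on $X$. For $t\in T$, put
\[
\nu(t):=\inf\big\{|z|\ \big|\ z\in\conv\{\delta_s\mid s\text{ is a descendant of }t\}\big\}.
\]
For rational $r$ and $k\in\N$, let $\mathcal C_{r,k}$ be the set of all $t\in T$ whose $(k+2)$-ball is isomorphic to that of some $t'\in T$ with $\nu(t')<r$. These are countably many local sets. Take $w$ and $w'$ from Proposition \ref{prop:game}. Clearly $w\in\mathcal C_{r,k}$ whenever $r>\nu(w)$.

Let $v\in\{w,w'\}$. By Proposition \ref{prop:game}, we can choose distinct children $c_i$ of $v$ and elements $t_i\in T$ such that $\nu(t_i)<\nu(w)+1/i$ and the $(i+2)$-balls about $t_i$ and $c_i$ are isomorphic. Choose a convex combination $z_i$ of vectors $\delta_s$, with $s$ ranging over descendants of $t_i$, such that
\begin{equation}\label{eq:zi}
|z_i|<\nu(w)+1/i.
\end{equation}
Let $z_i'$ be the corresponding convex combination for the descendants of $c_i$. By Lemma \ref{lem:transfer}, $p_{k,m}(z_i-z_i')=0$ for $k\le i$. Hence $\|z_i-z_i'\|_Y\le2/i$.

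Lemma \ref{lem:star} ($1^\circ$) now gives $z_i\rightharpoonup\delta_v$ in $Y$. All these vectors lie in $W\subseteq\B_X$, so $z_i\rightharpoonup\delta_v$ in $X$ by Remark \ref{rem:dfjp}. From \eqref{eq:zi} we conclude that $|\delta_v|\le\nu(w)$. On the other hand, $w$ and $w'$ are descendants of $w$. Altogether,
\[
|\delta_w|\le\nu(w),\qquad|\delta_{w'}|\le\nu(w),\qquad\big|\tfrac12(\delta_w+\delta_{w'})\big|\ge\nu(w).
\]
So all three norms equal $\nu(w)$. Since $\delta_w\ne\delta_{w'}$ by Lemma \ref{lem:star} ($2^\circ$), the norm $|\cdot|$ is not strictly convex.

Finally, take $v=w$. Then $z_i\rightharpoonup\delta_w$, and $|z_i|\to|\delta_w|$ by \eqref{eq:zi} and weak lower semicontinuity. But $\|z_i-\delta_w\|_Y\ge1-2/i$ by Lemma \ref{lem:star} ($2^\circ$). Hence $|\cdot|$ fails the Kadec--Klee property.
\end{proof}

\begin{remark}[related to the work \cite{Haydon}]
Testing an equivalent norm through an infimum attached to each vertex of a tree, as in $3^\circ$, is a method of Haydon \cite{Haydon}. His spaces of continuous functions on trees contain $c_0$ and therefore fail the RNP. The seminorms $p_{k,m,N}$ are modelled on Day's norm on $c_0(\Gamma)$, and Lemma \ref{lem:basic} ($1^\circ$) is a form of the usual energy increment argument.
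\end{remark}

For cones, Theorem \ref{th:main} has the following consequence.

\begin{corollary}\label{cor:final}
In $X$ with the norm \eqref{eq:norm}, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] Every Bishop--Phelps cone $C(x^*)$ with $\|x^*\|>1$ is strictly separated, by a convex cone, from every weakly closed cone that meets it only at $0$. None of these Bishop--Phelps cones has a weakly compact base.
\item[$2^\circ$] A closed, pointed, convex cone $K\ne\{0\}$ has the same property with respect to all closed cones if and only if it has a compact base.
\end{itemize}
\end{corollary}

\begin{proof}
The first part of $1^\circ$ follows from Corollary \ref{cor:renorm} ($1^\circ$). These cones have interior points, so a weakly compact base would make $X$ reflexive. This is impossible, because reflexive spaces have equivalent LUR norms \cite{Tro71}. Assertion $2^\circ$ follows from Theorem \ref{th:cones} and Corollary \ref{cor:renorm} ($2^\circ$), since a norm-compactly LUR norm has the Kadec--Klee property.
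\end{proof}

\section{Conclusions}\label{sec:concl}

We have characterized the cones for which a trivial intersection is sufficient for strict separation from all closed, or all weakly closed, cones. Beyond cones with a compact base, the first property forces the space to have an equivalent LUR norm. The second can hold for all Bishop--Phelps cones $C(x^*)$ with $\|x^*\|>1$ in a space that has no equivalent strictly convex norm. The same space shows that the Radon--Nikod\'ym property implies neither a strictly convex nor a Kadec--Klee renorming.

We made no attempt to minimize the cardinal $\kappa$. It would be interesting to know whether a space with the properties of Theorem \ref{th:main} exists with density $2^{\aleph_0}$. We also do not know whether a strictly convex norm satisfying \eqref{eq:w} guarantees an equivalent LUR norm.

\end{document}
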